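\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{The Secretary Problem When All Applicants Choose Their Interview Times:
Symmetric Equilibria under Noisy Self-Assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $n\ge2$ applicants observes a signal of her quality and chooses an
interview time in $[0,1]$. Suppose that the quality--signal pairs are i.i.d.\
given a common state, and that quality is atomless given the state and the
signal. Then accepting a record at time $t$ with probability $t$ hires the best
applicant with probability above $1/200$ in every symmetric equilibrium, and
above $1/16$ for large $n$. The bounds do not depend on the form or size of the
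noise. If applicants know their qualities exactly, every rule in a class
containing this one has an equilibrium with success probability at most
$(1+\log n)/n$.
\end{abstract}

\begin{keyword}
secretary problem \sep optimal stopping \sep strategic arrivals \sep
private information \sep timing game \sep symmetric equilibrium
\end{keyword}

\end{frontmatter}

\section{Introduction}

An employer who interviews $n$ applicants in random order can hire the best
with probability about $1/e$ \citep{GilbertMosteller1966}. The optimal rule
treats positions unequally, so applicants have reason to disturb the order on
which it relies. \citet{Glass2012} found the best position for an applicant
who knows her rank, and \citet{McGrath2025} let the employer anticipate her
choice. \citet{Islas2026} allowed her to be unsure of her rank and determined
how her choice depends on her confidence. In these models one applicant
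chooses, while the others still arrive at random.

\citet{BJS2014} address the incentives of all applicants by requiring every
position to be hired with the same probability. Their optimal success
probability tends to $1-1/\sqrt2$, or to $1/4$ if only records may be hired.
This requirement, however, makes an applicant indifferent only on average
over her rank. \citet{LiToda2022} have privately informed applicants, who
decide whether to complete the interview but not when to come. We ask what the
employer can guarantee when all applicants choose their times and each knows
something about herself. The order may then depend on quality in a way that
the employer does not know. We are not aware of an earlier guarantee in this
setting.

Fix $n\ge2$. Applicant $i$ has a real quality $X_i$, larger being better, and
observes a signal $S_i$. Given a common state $\omega$, the pairs $(X_i,S_i)$
are independent and identically distributed. States and signals lie in
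standard Borel spaces, and the applicants know the joint law. We say that
self-assessment is \emph{noisy} if
\begin{equation}
\label{eq:noise}
\text{the law of $X_1$ given $(\omega,S_1)$ is almost surely atomless.}
\tag{N}
\end{equation}
This covers uninformative signals, coarse grades of a continuous quality, and
Gaussian measurements of it with arbitrarily small positive variance.

The applicants simultaneously choose times $T_i\in[0,1]$, each using her signal
and private randomization, and each maximizes her probability of being hired.
A \emph{symmetric equilibrium} is a strategy that is a best reply when all the
others use it. A \emph{record} is an applicant who is not preceded, strictly in
time, by a better one. The employer sees only times and relative ranks, and
commits to the following rule.

\begin{quote}
\emph{Linear rule.} While the job is open, accept a record arriving at time $t$
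with probability $t$.
\end{quote}

If several records are accepted at the same instant, a fair lottery chooses
one. The job may remain unfilled. The rule uses neither $n$ nor the law of the
qualities and signals. Accepting records with an increasing probability is an
idea of \citet{BJS2014}, and using clock time in place of position goes back at
least to \citet{Bruss1984}. If every applicant counted as a record, the game
would be a many-player silent duel \citep{AlpernHoward2017}.

Let $W$ be the probability that the best applicant is hired. Our main result
is that, under \eqref{eq:noise}, every symmetric equilibrium of the linear
rule satisfies
\[
W>\frac1{200}
\qquad\text{and}\qquad
W\ge\frac{1-e^{-1}}{10}-O\!\left(\frac{\log n}{n}\right).
\]
All constants in $O(\cdot)$ are absolute. The role of noise is that, of two
applicants who arrive at almost the same time, each is the better one with
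probability close to $1/2$. If records came too quickly, applicants would
therefore gain by arriving slightly earlier. Section~\ref{sec:conditional}
makes this precise, and Sections~\ref{sec:finite} and~\ref{sec:asymptotic}
derive the two bounds. Section~\ref{sec:existence} proves that symmetric
equilibria exist under an absolute continuity condition, which always holds
when there are at most countably many states.

The noise cannot be dropped. Section~\ref{sec:exact} shows that, with exact
self-knowledge, the linear rule and a class of history-dependent rules each
have an equilibrium with $W\le(1+\log n)/n$. Section~\ref{sec:bjs} shows that
for uninformed applicants the linear rule attains $1/4$ in the limit, and that
no rule hiring only records does better in a symmetric equilibrium without
ties.

\section{State-conditional analysis}
\label{sec:conditional}

In Sections~\ref{sec:conditional}--\ref{sec:asymptotic} the employer uses the
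linear rule, \eqref{eq:noise} holds, and the applicants follow a symmetric
equilibrium. In particular, qualities are almost surely distinct.

Let $U_1,\ldots,U_n$ be uniform on $[0,1]$, independent of each other and of
everything else. Applicant $i$ is \emph{marked} if $U_i\le T_i$. Applicant $j$
\emph{blocks} $i$ if $T_j<T_i$ and $X_j>X_i$. Blocking is transitive, the
records are the unblocked applicants, and the rule hires an earliest marked
record.

For $0\le k\le n$, apply the rule to applicants $1,\ldots,k$ alone, keeping
their times and marks. Call this the \emph{$k$-system}, and let $\tau_k$ be its
hiring time, with $\tau_k=\infty$ if nobody is hired. Put
\[
A_k(t)=\{\tau_k\ge t\},
\qquad
Y_k(t)=\max\{X_i:i\le k,\ T_i<t\},
\]
where $\max\emptyset=-\infty$, and
\[
G_k(t,x)=P\bigl(A_k(t),\ Y_k(t)<x\mid\omega\bigr).
\]
Deleting an applicant can cause a hire, because it can unblock somebody else.
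The first lemma limits this effect.

\begin{lemma}[Deleting an applicant]
\label{lem:delete}
For $1\le k\le n$, let $\xi_k(t)$ be the fraction of applicants in the
$k$-system whose deletion leaves no hire before $t$.
\begin{enumerate}
\item[(a)] On $A_k(t)$ we have $\xi_k(t)\ge1/2$. For every nonnegative
nonincreasing function $g$, which may depend on $\omega$,
\[
E\bigl[\one_{A_{k-1}(t)}\,g(Y_{k-1}(t))\mid\omega\bigr]
\ge
E\bigl[\xi_k(t)\one_{A_k(t)}\,g(Y_k(t))\mid\omega\bigr].
\]
\item[(b)] If the times are almost surely distinct, then
$P(\tau_k\ne\tau_{k-1})=O(\log k/k)$ for $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $A_k(t)$, call $i$ pivotal if deleting her produces a hire before $t$.
In that case she is the only blocker of some applicant $j$. Different pivotal
applicants give different $j$. Moreover $j$ is not pivotal, since $i$ blocks
everybody whom $j$ blocks. Hence at most half of the applicants are pivotal.
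For the inequality, obtain the law of the $(k-1)$-system by deleting a uniformly
chosen applicant, and note that deletion cannot increase $Y_k(t)$.

(b) If $\tau_k\ne\tau_{k-1}$, then either applicant $k$ is hired in the
$k$-system, or she blocks the applicant hired in the $(k-1)$-system. The first
event has probability at most $1/k$ by symmetry. For $j<k$ let
$d_j=P(k\text{ blocks }j\mid\omega,X_j,T_j)$. Given $(\omega,X_j,T_j)$,
applicant $j$ is a record of the $(k-1)$-system with probability
$(1-d_j)^{k-2}$. Splitting according to whether the hired applicant has
$d_j\le\delta$, we bound the probability of the second event by
$\delta+k(1-\delta)^{k-2}$. For large $k$ take $\delta=2\log k/(k-2)$.
\end{proof}

We use equilibrium only through the following inequality. For every Borel set
$I\subset[0,1]$ and every $s\in(0,1]$,
\begin{equation}
\label{eq:ic}
P(\tau_n\in I)\ge
ns\,P\bigl(T_n\in I,\ A_{n-1}(s),\ X_n>Y_{n-1}(s)\bigr).
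\end{equation}
If $s$ is not an atom of the law of $T_1$, this says that applicant $n$ does
not gain by going to $s$ whenever her strategy prescribes a time in $I$. It
extends to all $s$ by approximation from the left, since $\one_{A_{n-1}(s)}$
and $Y_{n-1}(s)$ are left-continuous step functions of $s$.

For an interval $I=[a,b]$ with $0<a<b\le1$, call $i$ a \emph{contender} if
$A_n(a)$ occurs, $T_i\in I$ and $X_i>Y_n(a)$. Almost surely, only a contender
can be hired during $I$. Let $K_I$ be the number of contenders and
$\kappa_I=E[K_I\mid\omega]$. Applicants arriving in $I$ affect neither $A_n(a)$
nor $Y_n(a)$, so \eqref{eq:ic} with $s=a$ reads
\begin{equation}
\label{eq:left}
P(\tau_n\in I)\ge a\,EK_I.
\end{equation}

\begin{proposition}[Absence of crowding]
\label{prop:density}
For every such interval,
\begin{equation}
\label{eq:l2}
(E\kappa_I^2)^{1/2}\le\frac{2n^2(b-a)}{b^2}.
\end{equation}
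The law of $T_1$ given $\omega$ is almost surely absolutely continuous.
\end{proposition}

\begin{proof}
Given all times and qualities, and the marks of those who arrive before $a$,
the contenders are marked independently, each with probability at most $b$.
Thus
\[
P(\tau_n\in I)\le E\bigl[1-(1-b)^{K_I}\bigr]\le b\,EK_I-b^2P(K_I\ge2).
\]
With \eqref{eq:left} this gives $b^2P(K_I\ge2)\le(b-a)E\kappa_I$. Let
$g(y)=P(T_1\in I,\ X_1>y\mid\omega)$, so that
$\kappa_I=nE[\one_{A_{n-1}(a)}g(Y_{n-1}(a))\mid\omega]$. Consider the event that
applicants $n-1$ and $n$ are both contenders. By Lemma~\ref{lem:delete}(a) and
Jensen's inequality,
\begin{align*}
P(K_I\ge2)
&\ge E\bigl[\one_{A_{n-2}(a)}\,g(Y_{n-2}(a))^2\bigr]\\
&\ge\frac12E\bigl[\one_{A_{n-1}(a)}\,g(Y_{n-1}(a))^2\bigr]
\ge\frac{E\kappa_I^2}{2n^2}.
\end{align*}
Since $E\kappa_I\le(E\kappa_I^2)^{1/2}$, we obtain \eqref{eq:l2}.

Let $\nu$ be the law of $\tau_n$ given $\omega$, so that $\nu(I)\le\kappa_I$.
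Fix $a_0\in(0,1)$ and divide $(a_0,1]$ into $2^r$ equal half-open intervals
$J$. The sum $\sum_J\nu(J)^2/|J|$ is nondecreasing in $r$, and its expectation
is bounded by \eqref{eq:l2}. Its supremum $C(\omega)$ is therefore almost
surely finite. By Cauchy--Schwarz, $\nu(B)^2\le C(\omega)|B|$ for finite unions
$B$ of such intervals, and hence for all relatively open $B\subset(a_0,1]$.
Also $\nu(\{0\})=0$. So $\nu$ is almost surely absolutely continuous on
$[0,1]$.

It remains to pass from $\tau_n$ to $T_n$. The variable
$\zeta=P(X_1<X_n\mid\omega,X_n)$ is almost surely positive. Given
$(\omega,X_n,T_n)$ and $s\in(0,1)$, the event that $X_j<X_n$ and $U_j>s$ for
all $j<n$ has probability $((1-s)\zeta)^{n-1}>0$. Taking $s=T_n$ shows that an
applicant with $T_n\in(0,1)$ has a positive conditional probability of being
hired. Hence, on $(0,1)$, the law of $T_n$ given $\omega$ is absolutely
continuous with respect to $\nu$. Taking $s=1/2$ and $I=\{0,1\}$ in
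\eqref{eq:ic}, whose left side is then zero, gives $P(T_n\in\{0,1\})=0$.
\end{proof}

Thus the times are almost surely distinct and lie in $(0,1)$. In particular,
$A_k(1)$ is the event that the $k$-system hires nobody, and $Y_k(1)$ is its
largest quality. Given $\omega$, the law of $(T_1,X_1)$ has the form
$dt\,\lambda_t(dx)$, where the finite measure $\lambda_t$ depends on $\omega$.
The law of $X_1$ given $(\omega,T_1)$ is a mixture of the laws in
\eqref{eq:noise}, so $\lambda_t$ is atomless for almost every $(\omega,t)$.
Define
\[
z_k(t)=\one_{A_k(t)}\,\lambda_t\bigl((Y_k(t),\infty)\bigr),
\qquad
\rho(t)=nE z_{n-1}(t),
\qquad
\ell(t)=\frac{2}{t(1+t)}.
\]
Here $\rho(t)$ is the rate at which records arrive while the job is open, and
$\tau_n$ has density $t\rho(t)$ on $[0,1]$.

\begin{proposition}[Second-moment bound]
\label{prop:second}
For almost every $t\in(0,1)$,
\[
n(n-1)\,E\bigl[z_{n-2}(t)^2\bigr]\le\ell(t)\rho(t).
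\]
\end{proposition}

\begin{proof}
Apply the Lebesgue differentiation theorem to $s\mapsto\lambda_s((-\infty,x))$
for rational $x$ and for $x=\infty$, and use Fubini's theorem. For almost every
$t$ the following then holds almost surely: $\lambda_t$ is atomless, and the
measures
\[
\mu_\delta(du,dx)=du\,\lambda_{t+\delta u}(dx)
\qquad\text{on }[0,1]\times\mathbb R
\]
converge weakly to $du\,\lambda_t(dx)$ as $\delta\downarrow0$. Fix such a $t$.
Let $\mathcal C$ be the set of contenders for $I=[t,t+\delta]$, let
$\mathcal R$ be the set of records among them, and put
\[
\Delta=\sum_{i\in\mathcal C}(T_i-t),
\qquad
D=\sum_{i\in\mathcal C}T_i-1+\prod_{i\in\mathcal R}(1-T_i)\ge0.
\]
Since $P(\tau_n\in I)=E[1-\prod_{i\in\mathcal R}(1-T_i)]$, inequality
\eqref{eq:left} is equivalent to
\begin{equation}
\label{eq:balance}
ED\le E\Delta.
\end{equation}

Each $G_k(t,\cdot)$ is bounded and monotone, so it is continuous
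$\lambda_t$-almost everywhere. Therefore
\[
\frac{E[\Delta\mid\omega]}{\delta^2}
=n\int u\,G_{n-1}(t,x)\,\mu_\delta(du,dx)
\longrightarrow\frac n2E[z_{n-1}(t)\mid\omega].
\]
The left side is at most $\kappa_I/\delta$, which is bounded in $L^2$ by
\eqref{eq:l2}. Uniform integrability gives $E\Delta/\delta^2\to\rho(t)/2$.

Now fix $i\ne j$. Given $\omega$, the probability that both are contenders,
with $T_i<T_j$ and $X_i>X_j$, is $\delta^2$ times
\[
\iint\one_{\{u<u',\,x>x'\}}\,G_{n-2}(t,\min\{x,x'\})\,
\mu_\delta(du,dx)\,\mu_\delta(du',dx').
\]
Because $\lambda_t$ is atomless, the integrand is continuous almost everywhere
for the limiting measure. By symmetry in $(u,u')$ and in $(x,x')$, the integral
converges to
\[
\frac14\iint G_{n-2}(t,\min\{x,x'\})\,\lambda_t(dx)\lambda_t(dx')
=\frac14E\bigl[z_{n-2}(t)^2\mid\omega\bigr].
\]
The limit is the same with $X_i<X_j$. Given $\omega$, three arrivals in $I$
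have probability $o(\delta^2)$. If $i$ and $j$ are the only contenders and
$T_i<T_j$, then $D=T_j\ge t$ when $X_i>X_j$, and $D=T_iT_j\ge t^2$ when
$X_i<X_j$. Summing over ordered pairs and applying Fatou's lemma,
\[
\liminf_{\delta\downarrow0}\frac{ED}{\delta^2}
\ge n(n-1)\,\frac{t+t^2}{4}\,E\bigl[z_{n-2}(t)^2\bigr].
\]
The claim follows from \eqref{eq:balance}.
\end{proof}

\section{Finite-$n$ guarantee}
\label{sec:finite}

Let $T^*$ be the time of the best applicant. On the event $\tau_n\ge T^*$,
that the job is still open when she arrives, $T^*$ has density
\[
\beta(t)=nE\bigl[\one_{A_{n-1}(t)}\,
\lambda_t\bigl((Y_{n-1}(1),\infty)\bigr)\bigr].
\]
If $H$ denotes the probability that somebody is hired, then
\[
H=\int_0^1t\rho(t)\,dt,
\qquad
W=\int_0^1t\beta(t)\,dt.
\]
Define
\[
B_k(t)=A_k(t)\cap\{Y_k(1)>Y_k(t)\},
\qquad
N(t)=P(B_n(t)).
\]
Thus $N(t)=P(\min\{\tau_n,T^*\}\ge t)$ is the probability that the job is open
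and the best applicant is still to come. No record follows $T^*$, so
$\min\{\tau_n,T^*\}$ is either the hiring time or the time at which the best
applicant is rejected. Its density is therefore $t\rho+(1-t)\beta$, and every
polynomial $V$ with $V(0)=0$ satisfies
\begin{equation}
\label{eq:parts}
\int_0^1V'N\,dt=\int_0^1V\bigl(t\rho+(1-t)\beta\bigr)\,dt.
\end{equation}
The variables averaged in $\rho(t)$ and $\beta(t)$ agree outside $B_{n-1}(t)$.
Hence
\begin{equation}
\label{eq:false}
0\le\rho(t)-\beta(t)\le nE\bigl[z_{n-1}(t)\one_{B_{n-1}(t)}\bigr].
\end{equation}

\begin{lemma}[Records that are not the best]
\label{lem:false}
For almost every $t$,
\[
(\rho(t)-\beta(t))^2\le2\ell(t)\rho(t)N(t).
\]
\end{lemma}

\begin{proof}
Let $q=P(T_1\ge t\mid\omega)$. For almost every $(\omega,t)$, $q=0$ implies
$\lambda_t=0$, so such states contribute nothing below. Let $m$ be the number
of applicants with $T_i\ge t$, let $z=z_n(t)/q$, and let $p$ be
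$P(X_1>y\mid T_1\ge t,\omega)$ evaluated at $y=Y_n(t)$. Given $\omega$ and the
arrivals before $t$, each of the $m$ remaining applicants exceeds $Y_n(t)$
independently with probability $p$. Summing over the choice of one or two of
the remaining applicants gives
\begin{align*}
nE\bigl[z_{n-1}(t)\one_{B_{n-1}(t)}\bigr]
 &=E\bigl[mz\,(1-(1-p)^{m-1});\ m\ge2\bigr],\\
n(n-1)E\bigl[z_{n-2}(t)^2\bigr]&=E\bigl[m(m-1)z^2\bigr].
\end{align*}
Also $N(t)=E[\one_{A_n(t)}(1-(1-p)^m)]$, and $z=0$ outside $A_n(t)$. For
$m\ge2$,
\[
m^2\bigl(1-(1-p)^{m-1}\bigr)^2\le2m(m-1)\bigl(1-(1-p)^m\bigr).
\]
Now combine \eqref{eq:false}, Cauchy--Schwarz and
Proposition~\ref{prop:second}.
\end{proof}

This lemma will bound $W$ below by a multiple of $H$. To bound $H$ below, we
use the deviation to the last moment. Put
\[
\Gamma(x)=P\bigl(A_{n-1}(1)\mid Y_{n-1}(1)<x,\ \omega\bigr),
\]
with $\Gamma(x)=1$ if the conditioning event is null. With $s=1$, inequality
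\eqref{eq:ic} becomes
\[
P(\tau_n\in I)\ge E\bigl[\Gamma(Y_n(1));\ T^*\in I\bigr]
\qquad\text{for all Borel }I\subset[0,1].
\]
Integrate $1-t$ against these two measures. Given the state, times and
qualities, $1-T^*$ is the probability that the best applicant is unmarked, as
she must be if nobody is hired. Consequently
\begin{equation}
\label{eq:last}
\int_0^1(1-t)\,t\rho\,dt
\ge E\bigl[(1-T^*)\Gamma(Y_n(1))\bigr]
\ge E\bigl[\Gamma(Y_n(1));\ A_n(1)\bigr].
\end{equation}

\begin{theorem}[Finite-$n$ guarantee]
\label{thm:finite}
Let $n\ge2$, let the pairs $(X_i,S_i)$ be i.i.d.\ given $\omega$, and assume
\eqref{eq:noise}. In every symmetric equilibrium of the linear rule,
\[
W\ge\frac{3-2\sqrt2}{32}>\frac1{200}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:delete}(a), $\Gamma(x)\ge G_{n-1}(1,x)\ge G_n(1,x)/2$. The
function $G_n(1,\cdot)$ is continuous, so \eqref{eq:last} gives
\[
H\ge\frac12E\int G_n(1,x)\,G_n(1,dx)
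=\frac14E\bigl[P(A_n(1)\mid\omega)^2\bigr]
\ge\frac{(1-H)^2}{4}.
\]
Hence $H\ge3-2\sqrt2$.

By Lemma~\ref{lem:false}, $\rho-\beta\le\rho/2+\ell N$, that is,
$4N/(1+t)\ge t\rho-2t\beta$. For $V(t)=(1+t)^4-1$ this says
$V'N\ge(V+1)(t\rho-2t\beta)$. Substitution in \eqref{eq:parts} yields
\[
H\le\int_0^1\bigl((1+t)^5-1+t\bigr)\beta\,dt\le32\int_0^1t\beta\,dt=32W,
\]
where the second inequality follows from convexity.
\end{proof}

\section{Asymptotic guarantee}
\label{sec:asymptotic}

Each half of the preceding proof loses a factor of two in comparing systems of
different sizes. Lemma~\ref{lem:delete}(b) removes both losses for large $n$.

\begin{theorem}[Asymptotic guarantee]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let
the pairs $(X_i,S_i)$ be i.i.d.\ given $\omega$, and assume \eqref{eq:noise}.
In every symmetric equilibrium of the linear rule,
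\[
\boxed{\;W\ge\frac{1-e^{-1}}{10}-C\,\frac{\log n}{n}.\;}
\]
In particular, $W>1/16$ once $n$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
We may assume $n\ge3$. Write $\varepsilon_n$ for a bound of the form
$C'\log n/n$, with an absolute constant $C'$ that may change from line to line.

We first sharpen Lemma~\ref{lem:false}. Fix $t$, omit it from the notation, and
put $\xi=\xi_{n-1}(t)$. By \eqref{eq:false}, Cauchy--Schwarz,
Lemma~\ref{lem:delete}(a) and Proposition~\ref{prop:second},
\[
(\rho-\beta)^2
\le n^2E\bigl[\xi z_{n-1}^2\bigr]\,E\bigl[\xi^{-1};B_{n-1}\bigr]
\le\frac{n}{n-1}\,\ell\rho\,E\bigl[\xi^{-1};B_{n-1}\bigr].
\]
On $A_{n-1}$ we have $\xi^{-1}\le1+2(1-\xi)$, and by symmetry
\[
E[1-\xi;A_{n-1}]=P(A_{n-1}\setminus A_{n-2})\le P(\tau_{n-1}\ne\tau_{n-2}).
\]
If $B_{n-1}$ occurs, $\tau_n=\tau_{n-1}$ and applicant $n$ is not the best,
then $B_n$ occurs. So $P(B_{n-1})\le N+P(\tau_n\ne\tau_{n-1})+1/n$.
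Lemma~\ref{lem:delete}(b) now gives, for almost every $t$,
\begin{equation}
\label{eq:sharp}
(\rho-\beta)^2\le\ell\rho\,(N+\varepsilon_n).
\end{equation}

Next we estimate the right side of \eqref{eq:last}. Replacing $Y_n(1)$ and
$A_n(1)$ by $Y_{n-1}(1)$ and $A_{n-1}(1)$ changes it by at most
$1/n+P(\tau_n\ne\tau_{n-1})$. Let $h=P(\tau_{n-1}<\infty\mid\omega)$ and
$G=G_{n-1}(1,\cdot)$. The function $G$ increases continuously from $0$ to
$1-h$. Since $P(Y_{n-1}(1)<x\mid\omega)\le G(x)+h$, we have
$\Gamma\ge G/(G+h)$ wherever $G>0$. Hence, with $0\log0=0$,
\begin{align*}
E\bigl[\Gamma(Y_{n-1}(1))\one_{A_{n-1}(1)}\mid\omega\bigr]
&\ge\int_0^{1-h}\frac{g}{g+h}\,dg\\
&=1-h+h\log h\ \ge\ 1-h-e^{-1}.
\end{align*}
As $Eh\le H+\varepsilon_n$, adding $H$ to both sides of \eqref{eq:last} gives
\begin{equation}
\label{eq:enough}
\int_0^1(2-t)\,t\rho\,dt\ge1-e^{-1}-\varepsilon_n.
\end{equation}

To combine \eqref{eq:sharp} and \eqref{eq:enough}, take $V(t)=\frac92t+2t^3$
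and put
\begin{align*}
\varphi(t)&=10t-(1-t)V(t)=t\left(\tfrac{11}2+\tfrac92t-2t^2+2t^3\right),\\
\psi(t)&=8t+t^2-V(t)=t\left(\tfrac72+t-2t^2\right).
\end{align*}
Both are nonnegative on $[0,1]$. By \eqref{eq:parts},
\begin{equation}
\label{eq:identity}
10W-\int_0^1(2-t)\,t\rho\,dt
=\int_0^1\bigl(\psi\rho+V'N-\varphi\,(\rho-\beta)\bigr)\,dt.
\end{equation}
For $0<t\le1$, expanding and using $t^6\le t^5\le t^4\le t^3$,
\begin{align*}
&\frac4{t^2}\bigl(2t(1+t)\psi V'-\varphi^2\bigr)\\
&\qquad=5-36t+139t^2+128t^3-136t^4-64t^5-16t^6\\
&\qquad\ge5-36t+139t^2-88t^3\\
&\qquad=(1-t)(5-31t+108t^2)+20t^3.
\end{align*}
The last expression is positive because $31^2<4\cdot5\cdot108$. Thus
$4\psi V'\ge\ell\varphi^2$, and \eqref{eq:sharp} gives
\[
\psi\rho+V'(N+\varepsilon_n)
\ge2\sqrt{\psi V'\rho\,(N+\varepsilon_n)}
\ge\varphi\,(\rho-\beta).
\]
The right side of \eqref{eq:identity} is therefore at least
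$-V(1)\varepsilon_n$, and \eqref{eq:enough} proves the bound. Finally,
$(1-e^{-1})/10>0.0632>1/16$.
\end{proof}

The bounds do not depend on the size of the noise, so an employer who sees
numerical values can supply the noise at arbitrarily small cost.

\begin{corollary}[Noise supplied by the employer]
\label{cor:values}
Suppose that interviews reveal values $Z_i>0$, and that the pairs $(Z_i,S_i)$
are i.i.d.\ given $\omega$, with an arbitrary law. In particular, $S_i=Z_i$ is
allowed. Fix $\varepsilon\in(0,1)$. Let the employer privately draw independent
uniform variables $\eta_i\in[1-\varepsilon,1]$ and apply the linear rule to
$X_i=\eta_iZ_i$. In every symmetric equilibrium, the probability of hiring an
applicant of value at least $(1-\varepsilon)\max_iZ_i$ satisfies the lower
bounds of Theorems~\ref{thm:finite} and~\ref{thm:main}.
\end{corollary}

\begin{proof}
The pairs $(X_i,S_i)$ are i.i.d.\ given $\omega$ and satisfy \eqref{eq:noise}.
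If $X_j=\max_iX_i$, then $Z_j\ge X_j\ge(1-\varepsilon)\max_iZ_i$.
\end{proof}

\section{Existence of equilibrium}
\label{sec:existence}

Payoffs are discontinuous at ties. We combine the approximation argument of
\citet{DasguptaMaskin1986} with the absolute continuity condition and weak
topology of \citet{MilgromWeber1985} and \citet{Balder1988}.

\begin{proposition}[Existence]
\label{prop:existence}
Assume \eqref{eq:noise}, and suppose that the law of $S_1$ given $\omega$ is
almost surely absolutely continuous with respect to the law of $S_1$. Then the
linear rule has a symmetric equilibrium.
\end{proposition}

\begin{proof}
Identify strategies that agree for almost every signal. Give them the weakest
topology in which
\[
\sigma\longmapsto E\Bigl[g(S_1)\int f(t)\,\sigma(dt\mid S_1)\Bigr]
\]
is continuous for all integrable $g$ and continuous $f$. The strategies form a
bounded, convex, weak-$*$ closed set in the dual of the separable space of
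integrable $C[0,1]$-valued functions of the signal. This set is compact and
metrizable. By absolute continuity, if $\sigma_r\to\sigma$, then for almost
every $\omega$ the quantity $E[\chi(X_1)f(T_1)\mid\omega]$ converges for all
bounded continuous $\chi$ and $f$. Hence convergence of all the applicants'
strategies implies weak convergence of the law of $(X_i,T_i,U_i)_{i\le n}$,
first given $\omega$ and then unconditionally.

Restrict times to $\{0,1/r,\ldots,1\}$. The events $X_i=X_j$ for $i\ne j$ and
$U_i=T_i$ are null, so expected payoffs in this game are continuous. They are
also affine in one's own strategy. The fixed point theorem of
\citet{Glicksberg1952}, applied to the best-reply correspondence, gives a
symmetric equilibrium $\sigma_r$. Pass to a subsequence with
$\sigma_r\to\sigma$. Let $H_r$ and $H$ be the hiring probabilities when
everybody uses $\sigma_r$ and $\sigma$, respectively. The payoffs are then
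$H_r/n$ and $H/n$. The set of configurations with a marked record is closed, so
$\limsup H_r\le H$.

Let applicant $n$ use a strategy $\sigma'$ against $\sigma$. Suppose first that
she almost surely ties with nobody at a positive time. Consider the event $O$
that $U_n<T_n$ and that each $j<n$ either has $T_j>T_n$, or has $T_j<T_n$ and
$X_j<X_n$ and is unmarked or blocked. This is an open set of configurations on
which she is hired, and her payoff is $P(O)$. Rounding her time down to the
grid gives strategies $\sigma'_r\to\sigma'$. Against $\sigma_r$ they give $O$
probability at most $H_r/n$. Therefore $P(O)\le H/n$.

For general $\sigma'$, multiply her time by $\theta\in(0,1)$. For each $j$ the
events $\{\theta T_n=T_j>0\}$ are disjoint as $\theta$ varies, so the preceding
case applies to all but countably many $\theta$. Almost surely, if she is hired
at $T_n$, she is also hired at $\theta T_n$ for all $\theta$ close enough
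to~$1$. By Fatou's lemma her payoff from $\sigma'$ is at most $H/n$. Thus
$\sigma$ is an equilibrium.
\end{proof}

\section{Exact self-knowledge}
\label{sec:exact}

A \emph{record rule} hires only records, with acceptance probabilities that may
depend on $n$ and on all times and relative ranks seen so far. Let
$p_k(t_1,\ldots,t_k)$ be its probability of accepting the $k$th arrival when
the job is open and the first $k$ applicants have come in increasing order of
quality, at times $t_1,\ldots,t_k$. Call the rule \emph{gradual} if
\begin{enumerate}
\item[(i)] each $p_k$ is continuous on $\{0\le t_1\le\cdots\le t_k\le1\}$;
\item[(ii)] for some $t_0\in[0,1)$, each $p_k$ is positive exactly when
$t_k>t_0$;
\item[(iii)] $p_{k+1}(t_1,\ldots,t_k,t_k)\le p_k(t_1,\ldots,t_k)$, so that an
arrival does not instantly raise the acceptance probability.
\end{enumerate}
Nothing is required after other histories. The linear rule is gradual, as are
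the usual continuous approximations to a time cutoff. The equilibrium below has
atomless times, so it does not depend on how a rule treats ties.

\begin{theorem}[Collapse without noise]
\label{thm:exact}
Let $n\ge2$, let the $X_i$ be independent and uniform on $(0,1)$, and let
$S_i=X_i$. Every gradual record rule has a symmetric equilibrium in which the
applicants arrive in increasing order of quality, almost every quality has the
same probability of being hired, and
\[
W\le\frac{1+\log n}{n}.
\]
\end{theorem}

\begin{proof}
Consider an auxiliary game without qualities. The $n$ players choose times,
ties are ordered by lottery, and the $k$th arrival receives
\[
a_k(t_1,\ldots,t_k)
=p_k(t_1,\ldots,t_k)\prod_{j<k}\bigl(1-p_j(t_1,\ldots,t_j)\bigr).
\]
On the grid $\{0,1/r,\ldots,1\}$ this finite symmetric game has a symmetric
mixed equilibrium $F_r$. Pass to a subsequence converging weakly to a law $F$.
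By (i) the sum of the payoffs is continuous in the times. Hence the equilibrium
payoffs converge to the payoff $v$ that each player gets when all use $F$, and
$v\le1/n$.

Let $w(t)$ be the payoff against $F$ of a player who chooses $t$ and is placed
first in any tie. If $t$ is not an atom of $F$, grid points converging to $t$
have payoffs against $F_r$ converging to $w(t)$, so $w(t)\le v$. Since $w$ is
left-continuous and $w(0)=0$, we have $w\le v$ everywhere. By (iii),
\[
a_{k+1}(t_1,\ldots,t_k,t_k)
\le\bigl(1-p_k(t_1,\ldots,t_k)\bigr)a_k(t_1,\ldots,t_k).
\]
Thus being first in a tie is never worse than being later, and it is strictly
better when all players tie at a time above $t_0$. It follows that
$\int w\,dF\ge v$, strictly if $F$ has an atom in $(t_0,1]$. So there is no
such atom, and $w=v$ holds $F$-almost everywhere.

For $t$ slightly above $t_0$, compactness shows that $p_j<1$ whenever
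$t_j\le t$. Hence $v\ge w(t)>0$. Since $w=0$ on $[0,t_0]$, the law $F$ puts no
mass there. Thus $F$ is atomless, and its quantile function $F^{-1}$ is
strictly increasing.

In the original game let $T_i=F^{-1}(X_i)$. All applicants are then records,
and quality $x$ is hired with probability $w(F^{-1}(x))=v$ for almost every
$x$. An applicant who deviates to $t$ can be hired only if she is a record. In
that case the arrivals up to and including hers are still increasing in
quality, so her payoff is at most $w(t)\le v$. The strategy is therefore an
equilibrium.

An applicant of quality $x$ is the best with probability $x^{n-1}$. Hence
\[
W\le n\int_0^1\min\Bigl\{\frac1n,x^{n-1}\Bigr\}\,dx
=1-\Bigl(1-\frac1n\Bigr)n^{-1/(n-1)}
\le\frac{1+\log n}{n}.
\qedhere
\]
\end{proof}

\section{Relation to Buchbinder, Jain and Singh at the uninformed endpoint}
\label{sec:bjs}

Call the applicants \emph{uninformed} if there is no common state, qualities
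are atomless, and signals are independent of qualities. Their order is then
uniformly random in any symmetric equilibrium with atomless times. The upper
bound below transfers the bound of \citet{BJS2014} for record rules to the
timing game.

\begin{proposition}[Uninformed applicants]
\label{prop:uninformed}
For each $n$, take uninformed applicants, a record rule, and a symmetric
equilibrium with atomless times. Then $\limsup_{n\to\infty}W\le1/4$. For the
linear rule, $W\to1/4$ along every sequence of symmetric equilibria of
uninformed applicants.
\end{proposition}

\begin{proof}
Let $F$ be the distribution function of $T_1$, let $\widehat F$ be the
empirical distribution function of the times, and let $\tau$ be the hiring
time. In equilibrium, $F$-almost every time yields the same payoff $H/n$. So,
on the event of a hire, $F(\tau)$ has constant density $H$ on $[0,1]$. The
successive relative ranks are independent of each other and of the times. A
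record hired in position $k$ is thus the best with probability $k/n$, and
\[
W=E\bigl[\widehat F(\tau);\ \tau<\infty\bigr]=\frac H2+o(1),
\]
because $E\sup|\widehat F-F|\to0$ uniformly over continuous $F$.

Fix $\delta\in(0,1)$ and let $J$ be the number of applicants with
$F(T_i)\le1-\delta$. None of them is hired with probability $1-(1-\delta)H$.
Position $k$ is a record with probability $1/k$, independently of the times and
of earlier decisions. Therefore
\[
\delta H\le
E\Bigl[\sum_{k=J+1}^n\frac1k;\ \text{none of the first $J$ is hired}\Bigr].
\]
Since $J$ is binomial, the sum converges in $L^1$ to $-\log(1-\delta)$. Every
limit point $H_\infty$ of $H$ thus satisfies
\[
\delta H_\infty\le-\bigl(1-(1-\delta)H_\infty\bigr)\log(1-\delta).
\]
Letting $\delta\downarrow0$ gives $H_\infty\le1/2$, which proves the upper
bound.

For the linear rule the times are atomless by Proposition~\ref{prop:density}.
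The event that applicant $n$ is the best has probability $1/n$ and is
independent of $A_{n-1}(1)$. Inequality \eqref{eq:ic} with $I=[0,1]$ and $s=1$,
together with Lemma~\ref{lem:delete}(b), gives
\[
H\ge P(A_{n-1}(1))=1-H+o(1).
\]
Hence $H\to1/2$ and $W\to1/4$.
\end{proof}

\section{Discussion}

For conditionally i.i.d.\ applicants with noisy self-assessment, symmetric
equilibrium can replace the random-order assumption at the cost of a constant
factor. The uncertainty that matters concerns the applicant's own quality as
the employer will judge it. In Theorem~\ref{thm:exact} she is still unsure of
her rank, and this does not prevent the collapse.

We have not determined the sharp constant. As $n\to\infty$, the worst case of
the linear rule under \eqref{eq:noise} lies between $(1-e^{-1})/10$ and $1/4$,
and another rule may have a better guarantee. Symmetry enters the comparison of
systems of different sizes, so the proofs do not cover asymmetric equilibria.
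They also do not cover applicants who all know their absolute ranks, since
those signals are not conditionally i.i.d. That many-applicant form of Glass's
problem is a natural next question.

\end{document}
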